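# Least Squares with Sparse Arrays of Triangular Toeplitz Blocks at Circulant Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem $\min\|b-Tx\|_2$ when $T$ has full column rank and is a sparse array of $n$-by-$n$ lower triangular Toeplitz blocks. For circulant blocks, the FFT would reduce it to $n$ scalar sparse problems. We prove that the same cost can be attained for triangular Toeplitz blocks, for every sparsity pattern with a given tree decomposition. The only loss is a factor polylogarithmic in the size, the inverse accuracy and a known bound on the condition number. The algorithm is randomized, operations are counted in exact arithmetic, and nothing is assumed about generating functions. The preconditioner comes from a block elimination in which each front is compressed by random mixing of its block rows, and it leaves no outlying eigenvalues. Two consequences follow for polynomially conditioned problems. Two-level Toeplitz least squares problems that are triangular in one level are solved in nearly linear time, for every kernel and every size. So are time-invariant linear quadratic control problems on a one-dimensional grid, with given initial state and no separate terminal cost. We also show that the same bound for unrestricted Toeplitz blocks would solve dense, polynomially conditioned linear systems in nearly quadratic time.

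**Abbreviated Title.** Toeplitz Blocks at Circulant Cost.

**Key Words.** Least squares, Toeplitz-block matrix, preconditioned conjugate gradients, sparse elimination, deconvolution, optimal control.

**AMS(MOS) Subject Classifications.** 65F08, 65F20, 15B05

## 1 Introduction

The conjugate gradient method solves the least squares problem

$$\min\|b-Tx\|_2 \tag{1}$$

using only products with $T$ and $T^*$. When $T$ is made of Toeplitz blocks, the Fast Fourier Transform (FFT) makes these products cheap. The difficulty is to find a preconditioner $M$ that is close to $T^*T$ and easy to invert.

In this paper $T$ has the form

$$T=\begin{bmatrix}T_{11}&\cdots&T_{1q}\\ \vdots&&\vdots\\ T_{k1}&\cdots&T_{kq}\end{bmatrix}, \tag{2}$$

where each block is an $n$-by-$n$ lower triangular Toeplitz matrix, stored as $n$ complex numbers. We call such a matrix *causal*. Both $k$ and $q$ may be large, and $\nu$ denotes the number of nonzero blocks. A causal matrix describes a network of time-invariant filters that starts from rest and runs for $n$ steps. We assume that $T$ has been scaled, and that a number $\kappa$ is known, such that

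$$\kappa^{-1}\|x\|_2\le\|Tx\|_2\le\|x\|_2\quad\text{for all }x. \tag{3}$$

Sparsity is described by a *tree decomposition*. This is a tree whose nodes $t$ carry nonempty sets $X_t$ of block columns, called bags, with two properties. Every block row is assigned to a node whose bag contains the columns of all its nonzero blocks. Also, the nodes whose bags contain a given block column form a nonempty connected subtree. The decomposition is part of the input, and we put

$$W_a=\sum_t|X_t|^a .$$

Fix $\omega\in(2,3]$ such that matrices of order $s$ can be multiplied in $O(s^\omega)$ operations. A scalar positive definite matrix with the pattern of $T^*T$ is factored in $O(W_\omega)$ operations by multifrontal elimination, see Duff and Reid [8]. If the blocks in (2) were circulant, the FFT would split (1) into $n$ such scalar problems. Thus $n(\nu+W_\omega)$ is the natural target for the cost.

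Circulant preconditioning tries to reach this target by replacing the Toeplitz blocks with circulants. R. Chan, Nagy and Plemmons [5] analyzed it for one block column with a fixed number of blocks, which need not be triangular. They assumed continuous generating functions, one of them without zeros, and proved a nearly linear operation count under polynomial conditioning. Several block columns were treated in [6] and by T. Chan and Olkin [7]. The idea is now widely used for evolution equations and their optimal control, see McDonald, Pestana and Wathen [16] and Wu and Liu [23]. The convergence results depend on the symbol or on the particular equation. For two-level Toeplitz matrices, Serra Capizzano and Tyrtyshnikov [17] showed that circulant-like preconditioners cannot in general keep the number of outliers bounded.

Direct methods need no assumption on the symbol, but the general ones use only one of the two structures in (2). Displacement rank solvers, see Bostan, Jeannerod, Mouilleron and Schost [4] and Khichane and Neiger [13], disregard the sparsity and cost about $nq^\omega$ when $k=O(q)$. Block sparse elimination disregards the Toeplitz structure and costs $O(n^\omega W_\omega)$. For a block banded matrix with $q=n$ and $N=n^2$ unknowns, both give about $N^{(\omega+1)/2}$. Nested dissection [9] gives $N^{\omega/2}$ if the blocks are themselves banded. Superfast least squares solvers for a single Toeplitz matrix are given by Xi, Xia, Cauley and Balakrishnan [24]. Exact sparse factorizations for a special family of control problems are given by Adlercreutz and Pates [1].

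Our aim is to use both structures at once. Let $0<\epsilon<1/2$, and write $\tilde O(f)$ for $O(f\log^c(f\kappa/\epsilon))$ with a constant $c$. We prove in Theorem 2 that, *for every causal $T$ satisfying* (3), *problem* (1) *is solved to relative error $\epsilon$, with probability at least $1-\epsilon$, in an expected number*

$$\tilde O\big(n(\nu+W_\omega)\big) \tag{4}$$

*of exact arithmetic operations.* In the example above this is $\tilde O(N)$.

The result also applies to some matrices with no zero blocks. A rectangular block Toeplitz matrix with lower triangular Toeplitz blocks can be reduced to a sparse causal one. We obtain in Theorem 5 a nearly linear bound for two-dimensional regularized deconvolution with an arbitrary kernel, provided that the matrix is triangular in one of the two directions. The regularization parameter enters only through its logarithm.

The method rests on two facts. Eliminating block columns from a causal problem gives another causal problem. Moreover, a causal matrix with $w$ block columns can be replaced by $\tilde O(w)$ random combinations of its block rows, with a small relative change in its normal matrix. Alternating the two steps prevents the growth of displacement rank that makes exact elimination expensive.

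This alternation is borrowed from the Laplacian solvers of Kyng, Lee, Peng, Sachdeva and Spielman [14] and Kyng and Sachdeva [15]. There the class preserved by elimination is that of graph Laplacians, and compression is done by sampling edges. Random combination of experiments is familiar in inverse problems, see Haber, Chung and Herrmann [10]. Row sampling has been applied to Toeplitz regression by Shi and Woodruff [18], but it does not keep the structure that our next elimination step needs.

The paper is organized as follows. In §2 we prove the two facts just mentioned. In §3 we construct $M$ and locate the spectrum of $M^{-1}T^*T$. In §4 we prove (4) and show why triangularity matters. Constrained problems and optimal control are treated in §5, and multilevel Toeplitz problems in §6. Concluding remarks are in §7.

## 2 Properties of Causal Matrices

In this section we show how to eliminate block columns and how to reduce the number of block rows. Unmarked norms are 2-norms, and $A\preceq B$ means that $B-A$ is positive semidefinite.

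Let $e_0,\dots,e_{n-1}$ be the unit vectors and let $Z_n$ be the down-shift matrix. We write $Z=I\otimes Z_n$, $E_0=I\otimes e_0$ and $E_1=I\otimes e_{n-1}$, the order of $I$ being given by the context. Then

$$ZZ^*=I-E_0E_0^*,\qquad Z^*Z=I-E_1E_1^*,\qquad Z^n=0, \tag{5}$$

and every causal $T$ satisfies $TZ=ZT$. A lower triangular Toeplitz matrix is determined by its last row, which is arbitrary. Hence every matrix $G$ with $wn$ columns equals $E_1^*T$ for exactly one causal $T$ with $w$ block columns. We begin with a standard displacement identity, see Kailath, Kung and Morf [12].

**Lemma 1** *Let $T$ be causal and $G=E_1^*T$. Then $A=T^*T$ is the unique solution of $A-Z^*AZ=G^*G$.*

**Proof:** By (5), $A-Z^*AZ=T^*(I-Z^*Z)T=G^*G$. If $X=Z^*XZ$, then $X=Z^{*n}XZ^n=0$, which gives uniqueness. □

The next lemma is the superfast inversion theorem. It goes back to Morf and to Bitmead and Anderson [2]; for the dependence on $\alpha$, see [4].

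**Lemma 2** *Let $X$ be positive definite of order $m$, given by $m$-by-$\alpha$ matrices $G_1,G_2$ with $X-Z_m^*XZ_m=G_1G_2^*$. In $\tilde O(\alpha^{\omega-1}(m+\alpha))$ expected operations one can compute a representation of $X^{-1}$. It multiplies $\alpha$ vectors within the same bound, and one vector in $\tilde O(\alpha m)$ operations.*

It is well known that Schur complements inherit low displacement rank. We need the further fact that they inherit a positive semidefinite displacement.

**Lemma 3** *Let $T=[T_1,\ T_2]$ be causal of full column rank, with $s$ block rows, where $T_1$ consists of $p$ block columns. Put*

$$D=T_1^*T_1,\qquad B=T_2^*T_2-T_2^*T_1D^{-1}T_1^*T_2 .$$

*Then $B=R^*R$ for a causal matrix $R$ with $p+s\le 2s$ block rows. In $\tilde O(s^\omega n)$ expected operations one can compute $R$, and also a representation of $D^{-1}$ that multiplies a vector in $\tilde O(s^2n)$ operations.*

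**Proof:** Let $P=T_1D^{-1}T_1^*$ and $Y=(I-P)T_2$, so that $B=Y^*Y$ and $T_1^*Y=0$. The range of $T_1$ is invariant under $Z$, so $(I-P)ZP=0$. Therefore

$$YZ=(I-P)ZT_2=(I-P)ZY,$$

and by (5),

$$B-Z^*BZ=Y^*E_1E_1^*Y+(T_1^*ZY)^*D^{-1}(T_1^*ZY). \tag{6}$$

Put $J_0=E_0^*T_1^*ZY$ and $J_1=E_1^*Y$. Using (5) again, we have

$$T_1^*ZY=E_0J_0+ZZ^*T_1^*ZY=E_0J_0+ZT_1^*Z^*ZY=E_0J_0-ZT_1^*E_1J_1 .$$

Hence (6) equals $J^*\Theta J$, where

$$J=\begin{bmatrix}J_0\\J_1\end{bmatrix},\qquad F=[E_0,\ -ZT_1^*E_1],\qquad \Theta=F^*D^{-1}F+\begin{bmatrix}0&0\\0&I_s\end{bmatrix}.$$

The matrix $\Theta$ is positive definite of order $p+s$. Factor it as $\Gamma^*\Gamma$, and let $R$ be the causal matrix with $E_1^*R=\Gamma J$. Lemma 1 gives $R^*R=B$.

For the cost, note that $J^*=T_2^*(I-P)[Z^*T_1E_0,\ E_1]$. Thus we need a bounded number of products of $T_i$, $T_i^*$ or $D^{-1}$ with $O(s)$ vectors, and dense operations costing $O(s^\omega n)$. By the FFT, a product with $T_i$ or $T_i^*$ reduces to $O(s^2)$ transforms and $2n$ products of matrices of order $O(s)$. Finally, $Z_{pn}=Z+E_0Z_pE_1^*$. So by Lemma 1, $D-Z_{pn}^*DZ_{pn}$ has factors with $s+2p$ columns, obtained from $E_1^*T_1$ and $DE_0$. Lemma 2 now applies to $D$. □

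Repeated use of Lemma 3 lets the number of block rows grow with the number of rows already absorbed. To reduce it, we use the reproducing kernel theorem for Hankel operators. The scalar case is due to Bonsall [3], and the following vector-valued form is in Treil [20, Theorem 1.1].

**Lemma 4** *Let $\gamma_0,\gamma_1,\dots$ be vectors in a Hilbert space, only finitely many of them nonzero. For $u(z)=\sum_{i\ge0}u_iz^i$ put*

$$Q(u)=\sum_{j\ge0}\Big\|\sum_{i\ge0}u_i\gamma_{i+j}\Big\|^2 .$$

*Suppose that $Q(k_\lambda)\le a$ for all $|\lambda|<1$, where $k_\lambda(z)=(1-|\lambda|^2)^{1/2}/(1-\bar\lambda z)$. Then $Q(u)\le4ea\sum_i|u_i|^2$ for all $u$.*

Testing on reproducing kernels is a known tool for observation operators of contractions, see Jacob and Partington [11]. In the next lemma we verify the test by a determinant argument.

**Lemma 5** *Let $T$ be causal of full column rank, with $w$ block columns and block rows $T_1,\dots,T_k$. If $A=T^*T$ has condition number at most $K$, then*

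$$\Big\|\sum_{j=1}^kT_jA^{-1}T_j^*\Big\|\le\rho\equiv11\,w\,(1+\log K). \tag{7}$$

**Proof:** Put $S=A^{1/2}ZA^{-1/2}$ and $G=E_1^*TA^{-1/2}$. By Lemma 1, $G^*G=I-S^*S$, so $S$ is a nilpotent contraction. Given $y\in\mathbb C^n$, write $y^*=e_{n-1}^*u(Z_n)$, where $u$ is a polynomial with $\sum|u_i|^2=\|y\|^2$. Then $y^*T_j=e_{n-1}^*T_ju(Z)$, and hence

$$y^*\Big(\sum_jT_jA^{-1}T_j^*\Big)y=\|E_1^*Tu(Z)A^{-1/2}\|_F^2=\|Gu(S)\|_F^2 .$$

Let $\Delta=(I-SS^*)^{1/2}$ and $\gamma_i=GS^i\Delta$, with the Frobenius inner product. The sum $\sum_{j\ge0}S^j\Delta^2S^{*j}$ telescopes to $I$. So in the notation of Lemma 4,

$$Q(u)=\sum_{j\ge0}\|Gu(S)S^j\Delta\|_F^2=\|Gu(S)\|_F^2$$

for every power series $u$. Since $4e<11$, it remains to prove that $Q(k_\lambda)\le w(1+\log K)$.

Let $\phi(z)=(z-\lambda)/(1-\bar\lambda z)$. For any nilpotent $X$, direct expansion gives

$$I-\phi(X)^*\phi(X)=k_\lambda(X)^*(I-X^*X)\,k_\lambda(X). \tag{8}$$

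With $X=S$ this shows that

$$Q(k_\lambda)=\operatorname{tr}\big(I-\phi(S)^*\phi(S)\big). \tag{9}$$

With $X=Z$, the right side of (8) has rank $w$. Let the columns of $V$ be an orthonormal basis of its null space. Then $V'=\phi(Z)V$ also has orthonormal columns. By interlacing, both $\det(V^*AV)$ and $\det(V'^*AV')$ lie between $\det A/\lambda_{\max}(A)^w$ and $\det A/\lambda_{\min}(A)^w$.

The matrix $U=A^{1/2}V(V^*AV)^{-1/2}$ has orthonormal columns, and

$$\det\big(U^*\phi(S)^*\phi(S)U\big)=\frac{\det(V'^*AV')}{\det(V^*AV)}\ge K^{-w}.$$

Apply $1-\sigma\le-\log\sigma$ to the eigenvalues of the matrix on the left. It follows that the range of $U$ contributes at most $w\log K$ to the trace (9). Its orthogonal complement has dimension $w$ and contributes at most $w$. □

The logarithm cannot be removed. For $w=1$ and $T_j=2^{j/2}Z_n^{j-1}$, $1\le j\le n$, the matrix $A$ has condition number $2^n-1$, and the last diagonal entry of the sum in (7) is at least $n/2$.

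We also recall the matrix Bernstein inequality, see Tropp [21, Theorem 1.6].

**Lemma 6** *Let $Y_j$ be independent $m_1$-by-$m_2$ random matrices with mean zero and $\|Y_j\|\le r$. If $\|\sum\mathbb E\,Y_jY_j^*\|\le v$ and $\|\sum\mathbb E\,Y_j^*Y_j\|\le v$, then for $a\ge0$,*

$$\Pr\Big\{\Big\|\sum Y_j\Big\|\ge a\Big\}\le(m_1+m_2)\exp\Big(-\frac{a^2/2}{v+ra/3}\Big).$$

**Lemma 7** *Let $T$, $A$ and $\rho$ be as in Lemma 5, and let $0<\eta,\beta<1$. Put*

$$\ell=c_0\log\frac{\rho n}{\eta\beta},\qquad s=\lceil40\rho\,\ell^3\eta^{-2}\rceil,$$

*where $c_0$ is a sufficiently large absolute constant. Let $g_{ij}$ be independent, equal to each of $\pm\sqrt\rho$ with probability $1/(2\rho)$ and to $0$ otherwise. Let $\tilde T$ be the causal matrix with block rows $s^{-1/2}\sum_jg_{ij}T_j$, $1\le i\le s$. Then with probability at least $1-\beta$,*

$$(1-\eta)A\preceq\tilde T^*\tilde T\preceq(1+\eta)A. \tag{10}$$

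**Proof:** Put $U_j=T_jA^{-1/2}$ and $X_i=\sum_jg_{ij}U_j$. Then $\sum U_j^*U_j=I$, and so $\mathbb E\,X_i^*X_i=I$. We must show that $s^{-1}\sum X_i^*X_i$ is within $\eta$ of $I$. By Lemma 5, we may apply Lemma 6 to $X_i$ with $r=\sqrt\rho$ and $v=\rho$. This gives

$$\Pr\{\|X_i\|\ge2a\sqrt\rho\}\le2wn\,e^{-a},\qquad a\ge1. \tag{11}$$

Let $r_0=4\rho\ell^2$. Put $Y_i=X_i^*X_i$ if $\|X_i\|^2\le r_0$, and $Y_i=0$ otherwise. Integrating (11), we find

$$0\preceq I-\mathbb E\,Y_i\preceq40\rho wn\,\ell^2e^{-\ell}I\preceq\tfrac12\eta I$$

when $c_0$ is large. Now apply Lemma 6 to $Y_i-\mathbb E\,Y_i$, with $r=r_0$ and $v=sr_0$:

$$\Pr\Big\{\Big\|\sum_i(Y_i-\mathbb E\,Y_i)\Big\|\ge\frac{s\eta}2\Big\}\le2wn\exp\Big(-\frac{s\eta^2}{10r_0}\Big)\le2wn\,e^{-\ell}.$$

By (11), the probability that $Y_i\ne X_i^*X_i$ for some $i$ is at most $2swn\,e^{-\ell}$. Since $w\le\rho$, these two probabilities sum to at most $\beta$ when $c_0$ is large. □

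On average, each nonzero block of $T$ is added into only $s/\rho=O(\ell^3\eta^{-2})$ block rows of $\tilde T$. The nonzero $g_{ij}$ are located by drawing the gaps between them, so the zero ones cost nothing.

## 3 Spectrum of $M^{-1}T^*T$

In this section we construct the preconditioner. Compression errors accumulate along paths in the tree, so we first make the tree shallow by the usual centroid construction.

Let the given tree have $\tau$ nodes. Choose a node whose removal leaves components with at most $\tau/2$ nodes each, make it the root, and repeat in each component to obtain its children. The resulting *elimination tree* has at most $H=1+\lfloor\log_2\tau\rfloor$ levels. From now on, children and ancestors refer to this tree.

Let $\mathcal P_t$ be the connected piece of the original tree in which $t$ was chosen. Let $\partial_t$ be the set of block columns that occur both in a bag of $\mathcal P_t$ and in a bag outside $\mathcal P_t$. Put

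$$V_t=X_t\cup\partial_t,\qquad S_t=X_t\setminus\partial_t .$$

**Lemma 8** *The sets $S_t$ partition the block columns. Every element of $\partial_t$ lies in $S_u$ for a proper ancestor $u$ of $t$. If $c$ is a child of $t$, then $\partial_c\subseteq V_t$. Moreover,*

$$\sum_t|V_t|^a\le H^{a+1}W_a,\qquad a\ge1. \tag{12}$$

**Proof:** A column $v$ lies in $S_u$ exactly when its subtree of bags contains $u$ and is contained in $\mathcal P_u$. This says that $u$ is the first node chosen from that subtree, so there is exactly one such $u$.

If $v\in\partial_t$, then this $\mathcal P_u$ meets $\mathcal P_t$ without being contained in it. Any two pieces are nested or disjoint, so $u$ is a proper ancestor of $t$.

Let $v\in\partial_c$. If $v$ occurs outside $\mathcal P_t$, then $v\in\partial_t$. Otherwise its subtree joins $\mathcal P_c$ to $\mathcal P_t\setminus\mathcal P_c$. It therefore passes through $t$, and $v\in X_t$.

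An edge of the original tree that leaves $\mathcal P_t$ ends at a proper ancestor of $t$, and each ancestor receives at most one such edge. The bags at the inner ends of these edges cover $\partial_t$. Hence $|V_t|\le H\max_{u\in\mathcal P_t}|X_u|$. The pieces on one level are disjoint, and (12) follows. □

We fix the parameters

$$\eta=\frac1{4H},\qquad\delta=\frac1{2\tau\kappa^2},\qquad K=\frac2\delta,\qquad\beta=\frac\epsilon\tau .$$

**Algorithm Compressed Elimination.** *Visit the nodes $t$, children before parents, and carry out the following steps on the block columns $V_t$.*

1. Stack the block rows of $T$ assigned to $t$, the matrices $R_c$ of the children $c$ of $t$, and $\sqrt\delta\,I$. Call the result $F_t$.
2. Form $\tilde F_t$ from $F_t$ as in Lemma 7, with $w=|V_t|$ and fresh random numbers.
3. Write $\tilde F_t=[\tilde F_{t1},\ \tilde F_{t2}]$ according to $V_t=S_t\cup\partial_t$. By Lemma 3, compute the causal factor $R_t$ of the Schur complement and a representation of the inverse of $D_t=\tilde F_{t1}^*\tilde F_{t1}$.

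If $S_t$ is empty we take $R_t=\tilde F_t$, and if $\partial_t$ is empty there is no $R_t$. The algorithm reports failure if a factorization breaks down. Step 1 is well defined by Lemma 8.

We pad matrices with zeros so that they act on all $q$ block columns. Put

$$U_t=\tilde F_{t1}^*\tilde F_t,\qquad M_t=U_t^*D_t^{-1}U_t,\qquad M=\sum_tM_t, \tag{13}$$

with $M_t=0$ when $S_t$ is empty. By the definition of the Schur complement,

$$\tilde F_t^*\tilde F_t=M_t+R_t^*R_t. \tag{14}$$

**Theorem 1** *Let $T$ be causal and satisfy* (3). *With probability at least $1-\epsilon$, the algorithm completes and all eigenvalues of $M^{-1}T^*T$ lie in $[1/2,2]$.*

**Proof:** Let $N_t$ be the normal matrix of the rows of $T$ assigned to $t$, plus $\delta$ times the identity on $V_t$. Write $u\le t$ if $u$ is $t$ or a descendant of $t$, and put

$$A_t=\sum_{u\le t}N_u,\qquad\tilde A_t=\sum_{u\le t}M_u+R_t^*R_t .$$

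Since $\tau\delta=\kappa^{-2}/2$, (3) gives

$$T^*T\preceq A_{\rm root}\preceq\tfrac32T^*T,\qquad A_t\preceq\tfrac32I. \tag{15}$$

Let $h_t$ be the number of levels in the subtree of $t$. We claim that, as long as (10) has held at every node visited,

$$(1-\eta)^{h_t}A_t\preceq\tilde A_t\preceq(1+\eta)^{h_t}A_t. \tag{16}$$

Assume this for the children $c$ of $t$. By Step 1,

$$A'_t\equiv\sum_{u<t}M_u+F_t^*F_t=\sum_c\tilde A_c+N_t,$$

so $A'_t$ lies between $(1-\eta)^{h_t-1}A_t$ and $(1+\eta)^{h_t-1}A_t$. The $M_u$ are positive semidefinite and $\frac32(1+\eta)^H<2$. Therefore, on the columns $V_t$,

$$\delta I\preceq F_t^*F_t\preceq2I .$$

Thus Lemma 7 applies with our value of $K$. Conditionally on the earlier choices, (10) holds at $t$ with probability at least $1-\beta$. In that case $\tilde F_t$ has full column rank, and by (14),

$$\tilde A_t=\sum_{u<t}M_u+\tilde F_t^*\tilde F_t$$

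lies between $(1-\eta)A'_t$ and $(1+\eta)A'_t$. This proves (16).

The probability that (10) ever fails is at most $\tau\beta=\epsilon$. At the root, $\partial_t$ is empty and $\tilde A_t=M$. By (15) and (16), we get $\frac34T^*T\preceq M\preceq2T^*T$. □

## 4 Convergence Rate and Cost of the Method

We now combine the spectral bound with an operation count.

**Theorem 2** *Let $T$ be a causal matrix satisfying* (3), *with $\nu$ nonzero blocks and a given tree decomposition. The preconditioner $M$ is computed in $\tilde O(n(\nu+W_\omega))$ expected operations. With probability at least $1-\epsilon$, the following holds for every $b$. The conjugate gradient method for the normal equations, preconditioned by $M$ and started at zero, produces $\tilde x$ with*

$$\|\tilde x-x_*\|\le\epsilon\|x_*\|,\qquad x_*=T^\dagger b,$$

*in $O(\log(\kappa/\epsilon))$ steps and $\tilde O(n(\nu+W_2))$ operations.*

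**Proof:** At node $t$, the number of block rows of $\tilde F_t$ is $|V_t|$ times a factor polylogarithmic in $nW_\omega\kappa/\epsilon$. So Step 3 costs $\tilde O(nW_\omega)$ in total, by Lemma 3 and (12). The matrices $F_t$ together have $\tilde O(\nu+W_2)$ nonzero blocks. By the remark after Lemma 7, Steps 1 and 2 cost $\tilde O(n(\nu+W_2))$ in expectation.

Stack the $U_t$ into a square matrix $U$, and let $D=\operatorname{diag}(D_t)$. Order the sets $S_t$ as they were visited. By Lemma 8, $U$ is block upper triangular with diagonal blocks $D_t$. By (13), $M=U^*D^{-1}U$, so

$$M^{-1}=U^{-1}DU^{-*}.$$

Applying this to a vector takes, at each node, a bounded number of products with $\tilde F_t$, $\tilde F_t^*$ and $D_t^{-1}$. These cost $\tilde O(nW_2)$ in all. A product with $T$ or $T^*$ costs $O(\nu n\log 2n)$.

By Theorem 1 and the standard Chebyshev estimate, the iterates satisfy

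$$\|T(x_j-x_*)\|\le2\cdot3^{-j}\|Tx_*\| .$$

In view of (3), $j\ge\log_3(2\kappa/\epsilon)$ steps suffice. □

For example, suppose that every block row involves at most $w$ consecutive block columns. Overlapping bags of $2w$ consecutive columns give the cost $\tilde O(n(\nu+qw^{\omega-1}))$.

We shall also use the following case. Attach at most $r$ block columns to each point of a $d$-dimensional grid of side $L$, possibly periodic, where $d$ is fixed. Suppose that each block row involves only points within a bounded distance of one another. As in nested dissection [9], bisect the grid recursively in all directions. Give each box the bag of its points that lie within that distance of its boundary or of its bisecting planes. Level $j$ then has at most $2^{jd}$ bags of size $O(r(L/2^j)^{d-1})$, and so

$$W_\omega=O\big(r^\omega(L^d+L^{\omega(d-1)})\log 2L\big). \tag{17}$$

The next result shows that admitting even the upward shift as a block changes the nature of the problem.

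**Theorem 3** *Suppose that the bound* (4) *held for arrays whose blocks are lower triangular Toeplitz or equal to $-Z_n^*$, even just for bags of size two. Then every dense system $Bx=c$ of order $n$, with $\|B\|\le1$ and $\|B^{-1}\|\le\kappa$, could be solved to relative error $\epsilon$ in $\tilde O(n^2)$ expected operations, with probability at least $1-\epsilon$.*

**Proof:** Let $T_i$ be the lower triangular Toeplitz matrix whose last row is row $i$ of $B$. Consider the equations

$$T_ix-Z_n^*y_i=c_ie_{n-1},\qquad Z_n^{n-1}y_i=0,\qquad1\le i\le n .$$

Their matrix $T$ has $3n$ nonzero blocks, and the bags $\{x,y_i\}$ on a path form a tree decomposition. The map $y_i\mapsto(Z_n^*y_i,\,Z_n^{n-1}y_i)$ is an isometry, and $Z_n^*y_i$ runs through all vectors with last entry zero. The stack of the $T_i$ has norm at most $n$. It follows that the equations are consistent, with $x=B^{-1}c$ and $\|y\|\le n\|x\|$.

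For arbitrary $(x,y)$, the entries of $Bx$ occur among those of $r=T(x,y)$. Hence $\|x\|\le\kappa\|r\|$ and $\|y\|\le\|r\|+n\|x\|$. As $\|T\|\le n+1$, the condition number of $T$ is $O(n^2\kappa)$. Now scale $T$ and use (4) with accuracy $\epsilon/(n+1)$. □

## 5 Constrained Least Squares and Optimal Control

Equality constraints can be included by the method of weighting, see Van Loan [22]. Large weights are affordable because the condition number enters (4) only through its logarithm.

**Theorem 4** *Let $\begin{bmatrix}T\\C\end{bmatrix}$ be causal and satisfy* (3), *with $\nu$ nonzero blocks and a given tree decomposition. Suppose that $CC^*\succeq\kappa^{-2}I$. Let $x_*$ minimize $\|b-Tx\|$ subject to $Cx=c$. In $\tilde O(n(\nu+W_\omega))$ expected operations one can compute $\tilde x$ such that, with probability at least $1-\epsilon$,*

$$\|\tilde x-x_*\|\le\epsilon(\|x_*\|+\|b\|).$$

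**Proof:** There is a multiplier $\lambda$ with $C^*\lambda=T^*(b-Tx_*)$, and $\|\lambda\|\le\kappa(\|x_*\|+\|b\|)$. For $\Lambda\ge1$, let $x_*+z$ minimize $\|b-Tx\|^2+\Lambda^2\|c-Cx\|^2$. Then $(T^*T+\Lambda^2C^*C)z=C^*\lambda$, so

$$\|Tz\|^2+\Lambda^2\|Cz\|^2\le\|\lambda\|\,\|Cz\| .$$

The left side is therefore at most $\|\lambda\|^2/\Lambda^2$, and $\|z\|\le\kappa\|\lambda\|/\Lambda$. Take $\Lambda=3\kappa^2/\epsilon$. The weighted matrix is causal, has the same pattern, and has condition number at most $\Lambda\kappa$. Apply Theorem 2 to it with accuracy $\epsilon/3$. □

Consider now the linear quadratic control problem

$$\min\sum_{j=0}^{n-1}\big(\|\mathcal Cy_{j+1}-b_j\|^2+\mu^2\|u_j\|^2\big),\qquad y_{j+1}=\mathcal Ay_j+\mathcal Bu_j, \tag{18}$$

with $y_0$ given. Each scalar component of the state or the control, followed over time, is a block column. With $y=(y_1,\dots,y_n)$ and $u=(u_0,\dots,u_{n-1})$, the constraint reads

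$$(I-\mathcal A\otimes Z_n)y-(\mathcal B\otimes I)u=(\mathcal Ay_0)\otimes e_0 .$$

All blocks are causal, and their pattern is the spatial pattern of $\mathcal A,\mathcal B,\mathcal C$. The numbers $\nu$ and $W_\omega$ refer to this pattern and do not grow with $n$.

**Corollary 1** *Suppose that $\mu$, $\mu^{-1}$ and the norms of $\mathcal A,\mathcal B,\mathcal C$ are at most $\kappa$. Suppose also that there exist $\mathcal K,\mathcal L$ of norm at most $\kappa$ with*

$$\|(\mathcal A+\mathcal B\mathcal K)^j\|\le\kappa,\qquad\|(\mathcal A+\mathcal L\mathcal C)^j\|\le\kappa,\qquad0\le j<n .$$

*Then the conclusion of Theorem 4 holds for* (18). *The matrices $\mathcal K$ and $\mathcal L$ need not be known.*

**Proof:** For any right side $c$, the constraint is solved by

$$y=(I-(\mathcal A+\mathcal B\mathcal K)\otimes Z_n)^{-1}c,\qquad u=(\mathcal K\otimes Z_n)y .$$

The inverse here is a finite geometric series of norm at most $n\kappa$. So $C$ has a right inverse of norm polynomial in $n\kappa$. Next, every $x=(y,u)$ satisfies

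$$(I-(\mathcal A+\mathcal L\mathcal C)\otimes Z_n)\,y=Cx+(\mathcal B\otimes I)u-(\mathcal L\otimes Z_n)(\mathcal C\otimes I)y .$$

Since $Tx=((\mathcal C\otimes I)y,\ \mu u)$, the stack of $T$ and $C$ has a left inverse of norm polynomial in $n\kappa$. After scaling, Theorem 4 applies. □

For a stable time-stepping scheme one may take $\mathcal K=\mathcal L=0$. No symmetry or ellipticity is required, the coefficients may vary in space, and the control and observation regions are arbitrary. For local equations on $q$ grid points, (17) gives the cost $\tilde O(nq)$ in one space dimension and $\tilde O(nq^{\omega/2})$ in two. The dense Riccati recursion costs $O(nq^\omega)$.

## 6 Regularized Multilevel Toeplitz Least Squares

In this section $d\ge1$ and $k\ge1$ are fixed. Let $\Omega_0,\Omega_1,\dots,\Omega_k$ be boxes in $\mathbb Z^d$ with at most $L$ points along each side. We consider

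$$T=\begin{bmatrix}T^{(1)}\\ \vdots\\T^{(k)}\end{bmatrix},\qquad T^{(i)}=\big(T^{(i)}_{u-v}\big)_{u\in\Omega_i,\ v\in\Omega_0}, \tag{19}$$

where the $T^{(i)}_u$ are arbitrary $n$-by-$n$ lower triangular Toeplitz matrices. Thus each $T^{(i)}$ is a rectangular $(d+1)$-level Toeplitz matrix that is triangular in one level. As in [5], a regularization operator can be included as one member of the stack. It may be $\mu I$, or a difference operator that uses backward differences in the triangular level.

The pattern of (19) is dense. We make it sparse by passing to the Fourier basis in the $d$ unrestricted levels and adding auxiliary unknowns. The first lemma handles these unknowns.

**Lemma 9** *Let $G_{11}$ be nonsingular and let $G=G_{22}-G_{21}G_{11}^{-1}G_{12}$ have full column rank. Suppose that the $G_{ij}$, $G_{11}^{-1}$ and $G^\dagger$ have norms at most $K\ge1$. Then the singular values of*

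$$\hat G=\begin{bmatrix}K^2G_{11}&K^2G_{12}\\G_{21}&G_{22}\end{bmatrix}$$

*lie in $[(4K^3)^{-1},2K^3]$, and the trailing diagonal block of $(\hat G^*\hat G)^{-1}$ lies between $(G^*G)^{-1}$ and $2(G^*G)^{-1}$.*

**Proof:** Let $r=\|\hat G(y,x)\|$ and $z=G_{11}y+G_{12}x$. Then

$$r^2=K^4\|z\|^2+\|Gx+G_{21}G_{11}^{-1}z\|^2 .$$

Hence $\|Gx\|\le\sqrt2\,r$, while $z=0$ gives $r=\|Gx\|$. Minimizing over $y$, we see that the Schur complement of $\hat G^*\hat G$ lies between $\frac12G^*G$ and $G^*G$. Inverting gives the last assertion. Also $\|x\|\le\sqrt2Kr$ and $\|y\|\le K(r+K\|x\|)$, which gives the lower bound on the singular values. The upper bound is immediate. □

The second lemma approximates the indicator of an interval by a rational function. The quadrature is a standard one from sinc approximation, see Stenger [19].

**Lemma 10** *Let $1\le a\le L$ be an integer, let $0<\delta<1/2$, and put*

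$$f(u)=\sin\frac{\pi(u+\frac12)}{2L},\qquad g(u)=\sin\frac{\pi(a-\frac12-u)}{2L}.$$

*There are $0<h\le1$ and $J=O(\log^2(L/\delta))$, with $e^{Jh}=O(L/\delta)$, such that*

$$\chi(u)=\frac12+\frac h\pi\sum_{|j|\le J}\frac{e^{jh}f(u)g(u)}{f(u)^2+e^{2jh}g(u)^2} \tag{20}$$

*is within $\delta$ of $1$ for $u=0,\dots,a-1$, and within $\delta$ of $0$ for $u=a,\dots,2L-1$. At these points the denominators are at least $(2L)^{-2}$.*

**Proof:** At these points, $f$ and $|g|$ lie in $[1/(2L),1]$, and $g>0$ exactly when $u<a$. With $\xi=\log|f/g|$, we have

$$2\chi-1=\operatorname{sign}(g)\,\frac h\pi\sum_{|j|\le J}\operatorname{sech}(jh-\xi).$$

Poisson summation gives

$$\frac h\pi\sum_{j\in\mathbb Z}\operatorname{sech}(jh-\xi)=1+2\sum_{m\ge1}\operatorname{sech}\frac{\pi^2m}h\,\cos\frac{2\pi m\xi}h=1+O(e^{-\pi^2/h}).$$

Since $|\xi|\le\log2L$, the terms with $|j|>J$ contribute $O(Le^{-Jh})$. Take $h=1/\log(c_1/\delta)$ and $J=\lceil h^{-1}\log(c_1L/\delta)\rceil$, with a large constant $c_1$. □

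**Theorem 5** *Let $T$ have the form* (19), *with $d$ and $k$ fixed, and satisfy* (3). *With probability at least $1-\epsilon$, problem* (1) *is solved to relative error $\epsilon$ in an expected number*

$$\tilde O\big(n(L^d+L^{\omega(d-1)})\big)$$

*of operations. In particular, the cost is $\tilde O(nL)$ for two levels and $\tilde O(nL^\omega)$ for three levels.*

**Proof:** After relabeling the blocks, we may assume that every box has its lowest corner at the origin. Embed $T^{(i)}$ in a block circulant matrix $C_i$ on the torus $(\mathbb Z/2L\mathbb Z)^d$, setting the unused blocks to zero. Then $\|C_i\|\le(2L)^d$. Let $P_i$ be the coordinate projector onto $\Omega_i$, and let $G_0$ be the stack of

$$P_1C_1P_0,\ \dots,\ P_kC_kP_0,\ \ I-P_0 .$$

Up to a permutation, $G_0^*G_0=T^*T\oplus I$.

Each $P_i$ is a product of $d$ one-dimensional projectors. Replace each factor by multiplication by (20), and call the resulting stack $G$. If $\delta$ is a small constant times $1/(\kappa L^d)$, then $\|G-G_0\|\le1/(10\kappa)$. Hence

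$$0.81\,G_0^*G_0\preceq G^*G\preceq1.21\,G_0^*G_0. \tag{21}$$

Now apply the unitary Fourier transform on the torus. Each $C_i$ becomes block diagonal, with lower triangular Toeplitz blocks. The functions $f^2$, $g^2$ and $fg$ are linear combinations of $1$ and $e^{\pm \mathrm i\pi u/L}$. So multiplication by any of them becomes a periodic three-point stencil, whose blocks are multiples of $I_n$.

To evaluate a product $v'=\chi v$, introduce unknowns $y_j$ and $v'$ with the equations

$$(f^2+e^{2jh}g^2)\,y_j=v\quad(|j|\le J),\qquad v'=\tfrac12v+\frac h\pi\sum_je^{jh}fg\,y_j .$$

Introduce one more unknown for each product with a $C_i$. Collect all these equations as $G_{11}y+G_{12}x=0$, and write the output as $Gx=G_{21}y+G_{22}x$. This puts $G$ in the form of Lemma 9, with causal $G_{ij}$.

The matrix $G_{11}$ is block triangular with $O(d)$ stages. By Lemma 10, the inverses of its diagonal blocks have norm at most $4L^2$, and all the $G_{ij}$ have norm polynomial in $L/\delta$. So Lemma 9 holds with $K$ polynomial in $L\kappa$.

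The matrix $\hat G$ has $O(J)$ block rows and block columns at each point of the torus. Each block row involves only one point and its neighbors. By (17) and Theorems 1 and 2, we can construct and apply, within the stated cost, an operator $M^{-1}$ that is within a factor $2$ of $(\hat G^*\hat G)^{-1}$.

Take the diagonal block of $M^{-1}$ belonging to $x$, transform back, and restrict to $\Omega_0$. By Lemma 9 and (21), the result lies between absolute constant multiples of $(T^*T)^{-1}$. With this preconditioner, conjugate gradients for the original problem need $O(\log(\kappa/\epsilon))$ steps. Products with $T$ and $T^*$ cost $\tilde O(nL^d)$ by the FFT. □

For $n=L$ and $N=n^{d+1}$ unknowns, the displacement rank solvers [4, 13] need about $N^{(\omega+1)/2}$ operations for two levels and $N^{(2\omega+1)/3}$ for three. Theorem 5 gives $\tilde O(N)$ and $\tilde O(N^{(\omega+1)/3})$. If the stack contains $\mu I$ and has norm at most one, we may take $\kappa=1/\mu$, whatever the zeros of the symbols.

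In image restoration, triangularity is a condition on the boundary model, since a shift of the index makes any finitely supported kernel one-sided. The condition holds when the scene is dark beyond the top edge and its blurred fringe there is recorded, while at the bottom edge all pixels that affect the data are treated as unknowns. At the left and right edges, the data window and the window of unknowns may end anywhere. The point spread function is arbitrary.

## 7 Concluding Remarks

We have shown that, up to polylogarithmic factors, least squares problems with triangular Toeplitz blocks cost no more than multifrontal elimination of their circulant counterparts. The bound holds for every $n$ and every pattern. It depends on the entries only through the logarithm of the condition number.

The results are operation counts in exact arithmetic. We have not analyzed rounding errors, which would require a stable replacement for Lemma 2, and we report no numerical tests. The power of the logarithm that our proofs give is large. Theorem 3 indicates that general two-sided blocks are out of reach. We do not know whether Corollary 1 extends to sparse control problems with an unknown initial state or an arbitrary sparse terminal cost.
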